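# A Short Proof of the Bias Expansion of Weighted Cross-Validation Criteria under a Fourth-Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yanagihara, Yuan, Fujisawa, and Hayashi studied the cross-validation criterion in which the validated observation keeps weight $1-\lambda$ in the fit. They expanded its bias and found that $\lambda=1-1/(2n)+O(n^{-2})$ reduces it to $O(n^{-2})$. We prove their expansion, uniformly in $\lambda\in[0,1]$, without any stochastic expansion of an estimator. The minimum of the weighted discrepancy is homogeneous in the weights, and Euler's identity yields both the constant $1/2$ and the order of the remainder. We assume a compact parameter space, a unique nondegenerate interior minimizer of the expected discrepancy, and an envelope with a finite fourth moment for the discrepancy and, locally, its first four derivatives. Compactness can be replaced by a tail condition on the estimators. A counterexample shows that the moment condition in the original report is insufficient, and that no lower moment of the envelope suffices.

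*AMS 2020 subject classifications.* Primary 62F12; Secondary 62F07.
*Key words:* Bias correction, Cross-validation, Euler's identity, Exchangeability, Infinitesimal jackknife, Predictive risk.

## 1. Introduction

Suppose that $y_1,\ldots,y_n$ are independent observations from an unknown distribution. A model $\{f(y|\theta):\theta\in\Theta\subset\mathbb R^q\}$, which need not contain that distribution, is fitted by minimizing $\sum_i\psi(y_i|\theta)$. The discrepancy $\psi$ may be $-\log f$ or another smooth loss. To compare fitted models, one estimates the discrepancy that each would incur on new data.

The cross-validation (CV) criterion of Stone (1974, 1977) does this with a bias of order $n^{-1}$, because each of its fits uses only $n-1$ observations. Burman (1989) corrected the bias by an additive term. For likelihoods, Yanagihara, Tonda, and Matsumoto (2006) corrected it by leaving a small weight on the validated observation. Yanagihara, Yuan, Fujisawa, and Hayashi (2006), cited below as YYFH, treated a general discrepancy. Their main result is a bias expansion (their Theorem 2), from which the correction follows (their Theorem 3). Further corrections are due to Fushiki (2011), Yanagihara and Fujisawa (2012), and Vidoni (2015). Zou, Rahnama Rad, and Maleki (2026) bound the bias of CV in high dimensions.

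The argument of YYFH first expands the reweighted estimators to second order. It then inserts the result into two further expansions, one comparing ordinary CV with the risk and one comparing the weighted criterion with ordinary CV. The passage from stochastic remainders to expectations is formal. In particular, replacing an estimator by its limit causes a relative error of order $n^{-1/2}$, whose mean must be shown to be $O(n^{-1})$.

Here we work with one scalar function, the minimum of the weighted discrepancy. The proof uses its homogeneity and the sizes of its derivatives. No derivative beyond the second is computed, and no term of order $n^{-1/2}$ arises. We obtain the whole conclusion of YYFH under explicit regularity conditions. These include a stronger moment condition than the one they print, and we show that some strengthening is unavoidable. Our references to YYFH concern the technical report; we make no claim about the hypotheses of the 2013 journal version.

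Several ingredients are classical. Differentiation in the weights is Jaeckel's (1972) infinitesimal jackknife, and Efron (1979) used homogeneity to relate such derivatives. The derivative bounds in Appendix A.2 are of the kind developed by Giordano, Jordan, and Broderick (2019). Exchanging test and training observations is standard in stability arguments (Bousquet & Elisseeff, 2002). YYFH also use the fact that the scores sum to zero, which underlies our first Euler identity. What we add is the interpolation and the recursion in Appendix A.1, which replace the stochastic expansions.

Section 2 states the expansion and its consequences, Section 3 discusses the moment condition, and Section 4 concludes. The proofs are in the Appendix.

## 2. The Bias of the Weighted Criteria

For weights $w=(w_1,\ldots,w_n)'$, put

$$\Psi(\theta|w)=\sum_{i=1}^n w_i\psi(y_i|\theta),$$

and let $\hat\theta(w)$ be any measurable minimizer over $\Theta$. Write $\hat\theta=\hat\theta(\mathbf 1_n)$ and $\hat\theta_i(\lambda)=\hat\theta(\mathbf 1_n-\lambda e_i)$, where $\mathbf 1_n$ is the vector of ones and $e_i$ is the $i$th unit vector. With $u$ a new independent observation, the risk and the criterion are

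$$R_{\rm PD}=n\,\mathrm E[\psi(u|\hat\theta)],\qquad \mathrm{CV}(\lambda)=\sum_{i=1}^n\psi(y_i|\hat\theta_i(\lambda))\quad(0\le\lambda\le1).$$

Ordinary CV is $\mathrm{CV}(1)$. Let $\nabla$ denote differentiation in $\theta$, and set

$$L(\theta)=\mathrm E[\psi(y|\theta)],\qquad I(\theta)=\mathrm E[\nabla\psi(y|\theta)\nabla\psi(y|\theta)'],\qquad J(\theta)=\mathrm E[\nabla^2\psi(y|\theta)].$$

We use three conditions.

**(C1)** $\Theta$ is compact. The function $\psi(y|\theta)$ is measurable in $y$ and continuous in $\theta$. It is $C^4$ in $\theta$ near a closed ball $B\subset\operatorname{int}\Theta$ with center $\theta_0$.

**(C2)** A function $M(y)\ge1$ with $\mathrm E[M^4]<\infty$ bounds $|\psi(y|\cdot)|$ on $\Theta$, and bounds the absolute values of its partial derivatives of orders one to four on $B$.

**(C3)** $\theta_0$ is the only minimizer of $L$, and $J(\theta_0)$ is positive definite.

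These are conditions of the type in White (1982), which YYFH invoke, with the domination made strong enough for the expansion to hold. Convexity is not assumed. Put $\gamma_1=\mathrm{tr}\{I(\theta_0)J(\theta_0)^{-1}\}$. The main result is as follows (see Appendices A.1 and A.2 for the proof).

**THEOREM 1.** *Under (C1)–(C3), uniformly in $\lambda\in[0,1]$,*

$$R_{\rm PD}-\mathrm E[\mathrm{CV}(\lambda)]=\Big(1-\lambda-\frac1{2n}\Big)\gamma_1+O\Big(\frac{1-\lambda}{n}+\frac1{n^2}\Big).\tag{1}$$

For fixed $\lambda$, the right side is $(1-\lambda)\gamma_1+O(n^{-1})$. For $\lambda=1+O(n^{-1})$, it is $\{1-\lambda-1/(2n)\}\gamma_1+O(n^{-2})$. These are the two assertions of Theorem 2 of YYFH. The first corollary below gives their Theorem 3, and the second treats noncompact parameter spaces (see Appendix A.3 for both proofs).

**COROLLARY 1.** *Assume (C1)–(C3), and let $a_n\in[0,1]$ satisfy $a_n=1-1/(2n)+O(n^{-2})$. Then $\mathrm{CV}(a_n)\le\mathrm{CV}(1)$, and*

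$$R_{\rm PD}-\mathrm E[\mathrm{CV}(a_n)]=O(n^{-2}),\qquad R_{\rm PD}-\mathrm E[\mathrm{CV}(1)]=-\frac{\gamma_1}{2n}+O(n^{-2}).$$

**COROLLARY 2.** *Let $\Theta$ be arbitrary, and suppose that the estimators exist. Assume that (C1)–(C3) hold with a compact set $K\subset\Theta$ in place of $\Theta$. Assume also that*

$$\mathrm E\big[\{M(z)+|\psi(z|\vartheta)|\}\,1(\vartheta\notin K)\big]=O(n^{-3})\tag{2}$$

*for $(z,\vartheta)=(u,\hat\theta)$ and, uniformly in $i$ and $\lambda$, for $(z,\vartheta)=(y_i,\hat\theta_i(\lambda))$. Then the conclusions of Theorem 1 and Corollary 1 hold.*

**EXAMPLE 1.** Consider the structural equation model $\mathrm N_p(\mu,\Sigma(\xi))$ with $\psi=-2\log f$. Let $(\mu,\xi)$ range over a compact set, near which $\Sigma(\xi)$ is positive definite and $C^4$. One may take $M(y)=C(1+\|y\|^2)$. Hence (1) holds for every true distribution that has finite eighth moments and satisfies (C3) at an interior point.

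## 3. The Moment Condition

Besides referring to White (1982), YYFH assume only that the fourth derivatives of $\psi$ at $\theta_0$ have finite means. This does not prevent a rare observation from moving the estimator far from $\theta_0$. The next theorem shows that such observations can destroy the expansion (see Appendix A.4 for the proof).

**THEOREM 2.** *For every $r\in[2,4)$, there are a discrepancy and a true distribution with the following properties:*

1. *Conditions (C1) and (C3) hold, $q=1$, and $I(\theta_0)=J(\theta_0)=1$.*
2. *The fourth derivative of $\psi$ vanishes near $\theta_0$.*
3. *On all of $\Theta$, $\psi$ and its first four derivatives have an envelope with a finite $r$th moment.*
4. *The expansion (1) fails at $\lambda=1$.*

Thus the exponent 4 for the common envelope in (C2) cannot be lowered. We do not claim that each derivative separately needs a fourth moment.

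## 4. Conclusion

Under (C1)–(C3), the risk and the expected criterion are, up to scaling and a negligible error, two values of the same partial derivative of one symmetric function on the unit square. Euler's identity determines the mixed derivative of this function at three corners. The mixed derivative is almost affine, and integrating it along an edge produces $\int_0^1(1-t)\,dt=1/2$. This explains why the correcting weight $1/(2n)$ depends on neither the discrepancy nor the true distribution.

## Appendix

### A.1. Proof of Theorem 1

For a sample of size $N$, write $\psi_i=\psi(y_i|\cdot)$ and $M_i=M(y_i)$, and define

$$v(w)=\min_{\theta\in B}\Psi(\theta|w)\qquad(w\in\mathbb R^N).$$

Subscripts on $v$ denote partial derivatives in the weights. Let $W_N$ be the set of $w\in[0,1]^N$ with at most two coordinates different from 1. The letter $C$ denotes constants independent of $N$, $w$, and the sample.

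The following lemma, proved in Appendix A.2, says that outside a negligible event each further differentiation gains a factor $N^{-1}$.

**LEMMA A.1.** *Assume (C1)–(C3). After $B$ is shrunk if necessary, there are events $G_N$, invariant under permutations of the sample, with the following properties:*

1. *$\mathrm E[M_1 1(G_N^c)]=O(N^{-3})$, and $M_1\le CN$ on $G_N$.*
2. *On $G_N$, for $w\in W_N$, the minimizer $\hat\theta(w)$ is unique, $v$ is $C^4$ near $w$, and*
$$v_i(w)=\psi_i(\hat\theta(w)),\qquad |v_{i_1\cdots i_k}(w)|\le CN^{1-k}M_{i_1}\cdots M_{i_k}\quad(1\le k\le4).$$
3. *The numbers $\kappa_N=-\mathrm E[1(G_N)v_{11}(\mathbf 1_N)]$ satisfy $N\kappa_N\to\gamma_1$.*

Take $N=n+1$, and define

$$V(s,t)=\mathrm E[1(G_N)\,v(s,t,1,\ldots,1)]\qquad(0\le s,t\le1).$$

Then $V(s,t)=V(t,s)$. By Property 2 and (C2), we may differentiate four times under the expectation, and the derivatives of $V$ of order $k$ are uniformly $O(n^{1-k})$.

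At $(s,t)=(0,1)$, the observation $y_1$ is a test point for a fit to $n$ other observations. At $(1-\lambda,0)$, it is the downweighted member of a sample of size $n$. Since $|\psi_1|\le M_1$, Properties 1 and 2 give

$$R_{\rm PD}=nV_s(0,1)+O(n^{-2}),\qquad \mathrm E[\mathrm{CV}(\lambda)]=nV_s(1-\lambda,0)+O(n^{-2}).\tag{A1}$$

Because $v(aw)=av(w)$ for $a>0$, Euler's identity gives

$$\sum_j w_jv_{1j}=0,\qquad \sum_j w_jv_{11j}=-v_{11}.$$

Use the first identity at $(0,1,\ldots,1)$ and both identities at $\mathbf 1_N$, and take expectations over $G_N$. By exchangeability, the $n$ terms with $j\ge2$ contribute equally. With $\kappa=\kappa_{n+1}=-V_{ss}(1,1)$, we obtain the exact relations

$$V_{st}(0,1)=0,\qquad nV_{st}(1,1)=\kappa,\qquad V_{sss}(1,1)+nV_{sst}(1,1)=\kappa.\tag{A2}$$

*Interpolation.* The second derivatives of $V_{st}$ are $O(n^{-3})$, so $V_{st}$ is within $O(n^{-3})$ of an affine function on the square. By (A2) and symmetry, it vanishes at $(0,1)$ and $(1,0)$, and it equals $\kappa/n$ at $(1,1)$. Hence

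$$V_{st}(s,t)=(s+t-1)\kappa/n+O(n^{-3}).$$

Also $V_{ss}(s,t)=-\kappa+O(n^{-2})$, by the bound on third derivatives. Therefore (A1) yields, uniformly in $\lambda$,

$$\begin{aligned}
R_{\rm PD}-\mathrm E[\mathrm{CV}(\lambda)]
&=n\int_0^1V_{st}(0,t)\,dt-n\int_0^{1-\lambda}V_{ss}(s,0)\,ds+O(n^{-2})\\
&=\Big(1-\lambda-\frac1{2n}\Big)n\kappa+O\Big(\frac{1-\lambda}{n}+\frac1{n^2}\Big).
\end{aligned}\tag{A3}$$

Since $n\kappa=O(1)$, this already proves the $O(n^{-2})$ bias correction. To obtain (1), it remains to show that $n\kappa=\gamma_1+O(n^{-1})$.

*Recursion.* Setting $t=0$ deletes $y_2$. Thus $-V_{ss}(1,0)$ and $\kappa_n$ are integrals of the same quantity, the first over $G_{n+1}$ and the second over the event $G_n$ for the reduced sample. On either event, this quantity is $O(M_1^2/n)=O(M_1)$. By Property 1, the two integrals differ by $O(n^{-3})$. Taylor's formula and the last relation in (A2) now give

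$$\kappa_n=-V_{ss}(1,1)+V_{sst}(1,1)+O(n^{-3})=\Big(1+\frac1n\Big)\kappa_{n+1}+O(n^{-3}).$$

So $n\kappa_n-(n+1)\kappa_{n+1}=O(n^{-2})$. Summing from $N$ to infinity and using Property 3, we find $N\kappa_N=\gamma_1+O(N^{-1})$. Hence $n\kappa=\gamma_1+O(n^{-1})$, and (A3) becomes (1). ∎

### A.2. Proof of Lemma A.1

We use a classical rate in the law of large numbers (Baum & Katz, 1965). If $X_1,X_2,\ldots$ are i.i.d. with $\mathrm E[X_1^4]<\infty$, then for each $\varepsilon>0$,

$$\mathrm P\Big(\Big|\frac1N\sum_{i=1}^NX_i-\mathrm E[X_1]\Big|>\varepsilon\Big)=O(N^{-3}).\tag{A4}$$

By dominated convergence, $L$ and $J$ are continuous. Shrink $B$ so that the eigenvalues of $J$ on $B$ are at least $2c$, for some $c>0$. By (C3) and compactness, $L\ge L(\theta_0)+\delta$ on $\Theta\setminus\operatorname{int}B$, for some $\delta>0$. Fix $\varepsilon>0$ with $10\varepsilon<\delta$ and $5q\varepsilon\le c$.

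*Proof of Property 1.* Let $\mathcal H$ consist of $M$, the functions $\psi(\cdot|\theta)$ with $\theta\in\Theta$, and the entries of $\nabla^2\psi(\cdot|\theta)$ with $\theta\in B$. There is a finite family $\mathcal H_0$, bounded in absolute value by $M$, such that each $h\in\mathcal H$ lies between two members of $\mathcal H_0$ whose means differ by at most $\varepsilon$. To construct it, take infima and suprema over small balls of parameters, and apply dominated convergence and compactness. This is the usual bracketing argument (van der Vaart, 1998, Example 19.8).

Let $G_N$ be the event that

$$\max_iM_i\le\varepsilon N\quad\text{and}\quad\Big|\frac1N\sum_{i=1}^Nh(y_i)-\mathrm E[h]\Big|\le2\varepsilon\ \text{ for all }h\in\mathcal H_0.$$

Let $D$ be the event that $\max_{i\ge2}M_i>\varepsilon N$, or that $|N^{-1}\sum_{i\ge2}h(y_i)-\mathrm E[h]|>\varepsilon$ for some $h\in\mathcal H_0$. Markov's inequality and (A4) give $\mathrm P(D)=O(N^{-3})$. Moreover, $D$ is independent of $y_1$, and $G_N^c\subset\{M_1>\varepsilon N\}\cup D$. Thus

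$$\mathrm E[M_11(G_N^c)]\le(\varepsilon N)^{-3}\mathrm E[M^4]+\mathrm E[M]\,\mathrm P(D)=O(N^{-3}).$$

*Proof of Property 2.* On $G_N$, bracketing adds an error of at most $\varepsilon$, and changing two weights adds at most $2\varepsilon$. Hence

$$\Big|\frac1N\sum_{i=1}^Nw_ih(y_i)-\mathrm E[h]\Big|\le5\varepsilon\qquad(h\in\mathcal H,\ w\in W_N).\tag{A5}$$

By the choice of $\varepsilon$, every minimizer of $\Psi(\cdot|w)$ lies in $\operatorname{int}B$, and the eigenvalues of $A=N^{-1}\nabla^2\Psi$ are at least $c$ throughout $B$. So the minimizer is unique. The implicit function theorem, applied to $\nabla\Psi=0$, shows that the minimizer over $B$ is a $C^3$ function of the weights near $w$. With $\partial_j=\partial/\partial w_j$ and all functions evaluated at that minimizer,

$$\partial_j\hat\theta=-N^{-1}A^{-1}\nabla\psi_j,\qquad v_i=\psi_i,\qquad v_{ij}=-N^{-1}\nabla\psi_i'A^{-1}\nabla\psi_j.\tag{A6}$$

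The middle equation uses $\nabla\Psi=0$, and it shows that $v$ is $C^4$.

For $2\le a\le4$, call any entry of

$$A^{-1},\qquad N^{-1}\nabla^b\Psi,\qquad M_i^{-1}\nabla^b\psi_i\qquad(1\le b\le a,\ 1\le i\le N)$$

a *factor of level $a$*. All factors are bounded by a constant, by (C2) and (A5) with $h=M$. For $a\le3$, the operator $(N/M_j)\partial_j$ turns a factor of level $a$ into a polynomial in factors of level $a+1$, whose form does not depend on $N$. This follows from the chain rule, the first equation in (A6), and

$$\partial_j(\nabla^b\Psi)=\nabla^b\psi_j+(\nabla^{b+1}\Psi)\,\partial_j\hat\theta,\qquad \partial_j(A^{-1})=-A^{-1}(\partial_jA)A^{-1}.$$

By (A6), $|v_i|\le M_i$, and $Nv_{ij}/(M_iM_j)$ is a polynomial in factors of level 2. This gives the bounds for $k=1,2$. Applying one or two of the operators gives the bounds for $k=3,4$.

*Proof of Property 3.* The arguments above show that, for every $\varepsilon>0$, (A5) holds with probability tending to one. By (C3), at $w=\mathbf 1_N$ we therefore have $\hat\theta\to\theta_0$ and $A\to J(\theta_0)$ in probability. By (A6),

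$$N\kappa_N=\mathrm E[1(G_N)\nabla\psi_1'A^{-1}\nabla\psi_1].$$

The integrand is bounded by $qM_1^2/c$ and converges in probability to $\nabla\psi_1(\theta_0)'J(\theta_0)^{-1}\nabla\psi_1(\theta_0)$, whose mean is $\gamma_1$. Dominated convergence completes the proof. ∎

### A.3. Proofs of Corollaries 1 and 2

The expansions in Corollary 1 are (1) at $\lambda=a_n$ and $\lambda=1$. For the inequality we follow YYFH. Let $\lambda<\lambda'$, and compare each of $\hat\theta_i(\lambda)$ and $\hat\theta_i(\lambda')$ with the other in the objective that it minimizes. Adding the two inequalities gives

$$(\lambda'-\lambda)\{\psi_i(\hat\theta_i(\lambda'))-\psi_i(\hat\theta_i(\lambda))\}\ge0.$$

Thus $\mathrm{CV}(\lambda)$ is nondecreasing, for any $\Theta$.

For Corollary 2, replace each estimator that falls outside $K$ by a minimizer over $K$. All the resulting estimators are minimizers over $K$, so Theorem 1 applies to them. By (2), the replacement changes $R_{\rm PD}$ and $\mathrm E[\mathrm{CV}(\lambda)]$ by $O(n^{-2})$, uniformly in $\lambda$. ∎

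### A.4. Proof of Theorem 2

Choose $\alpha$ with $\max(r,3)<\alpha<4$. Put $m_0=0$ and $m_j=2^{2^j}$ for $j\ge1$. Let $x$ be a fair random sign. Let $z\in\{0,1,\ldots\}$ be independent of $x$, with $\mathrm P(z=j)=m_j^{-\alpha}$ for $j\ge1$. Both can be realized as functions of one observation $y$ that is uniform on $(0,1)$.

Take a smooth function $b\ge0$ supported in $[1,2]$ with maximum 1. On $\Theta=[-1,1]\cup[2,3]$, define

$$\psi(y|\theta)=\begin{cases}\theta^2/2-x\theta&(-1\le\theta\le1),\\ 1-m_z\,b(2^z(\theta-2))&(2\le\theta\le3).\end{cases}$$

Then $L(\theta)=\theta^2/2$ on $[-1,1]$, and $15/16\le L\le1$ on $[2,3]$. Properties 1–3 hold with $\theta_0=0$ and the envelope $C(1+16^zm_z)$.

Always select the smallest minimizer. Let $\bar x$ be the mean of the signs, and let $N_l$ count the observations with $z=l$. The minimum of $\Psi(\cdot|\mathbf 1_n)$ on $[-1,1]$ is $-n\bar x^2/2$, attained at $\bar x$. Its minimum on $[2,3]$ is $n-\max_l m_lN_l$. Put $\pi_n=\mathrm P(\hat\theta\ge2)$. Since $\mathrm E[\bar x^2]=1/n$,

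$$\mathrm E[L(\hat\theta)]=\frac1{2n}+d_n,\qquad d_n=\mathrm E\big[\{L(\hat\theta)-\bar x^2/2\}1(\hat\theta\ge2)\big]\in[\pi_n/4,\ \pi_n].$$

It follows that

$$R_{\rm PD}-\mathrm E[\mathrm{CV}(1)]=-\frac1{2(n-1)}+n(d_n-d_{n-1}).$$

So (1) at $\lambda=1$ would imply $d_n-d_{n-1}=O(n^{-3})$.

For $n=m_j-1$, the independent events $N_j\ge1$ and $n\bar x^2<2$ together force $\hat\theta\ge2$. The second has probability at least $1/2$, by Markov's inequality. Hence $\pi_n\ge c_0m_j^{1-\alpha}$ for a constant $c_0>0$.

For $n=m_j+1$, the event $\hat\theta\ge2$ requires $N_l\ge k_l=\lceil n/m_l\rceil$ for some $l\ge1$. The inequality $\binom nk\le(en/k)^k$ gives

$$\pi_n\le\sum_{l\ge1}\binom n{k_l}m_l^{-\alpha k_l}\le\sum_{l\ge1}(e\,m_l^{-2})^{k_l}.$$

The terms with $l<j$ have $k_l\ge\sqrt n$ and total at most $j2^{-\sqrt n}$. The term with $l=j$ has $k_l=2$ and is $O(m_j^{-4})$. The remaining terms total $O(m_{j+1}^{-2})=O(m_j^{-4})$. Consequently,

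$$d_{m_j-1}-d_{m_j+1}\ge\tfrac14c_0m_j^{1-\alpha}-O(m_j^{-4}).$$

This is not $O(m_j^{-3})$, because $\alpha<4$. Property 4 follows. ∎
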